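# On Incentive Reversal in ML Contests: When Larger Rewards Can Lower Every Type's Effort

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a machine learning contest, $I$ privately informed contestants divide their effort between exploration and exploitation and are ranked by a noisy score. Qiu, Xu and Yu (2025) state that widening the gaps between consecutive prizes raises the model fitness of every type and shrinks the set of types who hack the benchmark. We show that both statements fail, and we determine when the first can fail for all types at once. The answer depends on the *prize schedule*, the expected prize as a function of the probability of beating one rival. For every nonconvex schedule, we construct an environment in which the equilibrium is unique and a small widening of the gaps strictly lowers the fitness and both efforts of *every* type. If $I\ge3$ and all players but the last receive the same prize, this can happen with normal noise. Among symmetric equilibria, such a *complete reversal* is impossible when the schedule is convex, or when every gap is multiplied by at least $I-1$. This factor is best possible if multiple equilibria are allowed. Finally, take any two nonconstant prize vectors strictly ordered by their gaps, winner-take-all included. There is an environment in which nobody hacks under the flatter vector, while a share arbitrarily close to one hacks under the steeper one.

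**Keywords**— contests, benchmark hacking, comparative statics, incentive reversal

## 1 Introduction

The host of a machine learning (ML) contest wants better methods, but she can only pay for better scores. Contestants can raise their scores by developing methods or by tuning to the benchmark. When she finds too much tuning, a natural response is to raise the stakes.

Qiu, Xu and Yu (2025), henceforth QXY, model this problem and support that response. They call one prize vector more skewed than another if every gap between consecutive prizes is at least as large. Their Proposition 3 states that a more skewed vector induces weakly higher fitness from every type. Their Corollary 3 adds that fewer types hack the benchmark.[^1] The order is demanding, since no step up the ranking loses value, and it is hard to see why anyone would respond by working less.

The argument in QXY shows that a contestant's best reply rises with the gaps when his rivals' behavior is held fixed. But the rivals respond too. This paper asks how much of the conclusion survives their response.

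One might expect that a few weak contestants are discouraged while the others work harder. We find that *everyone* can work less, even when the equilibrium is unique. For every nonconvex prize schedule and every direction in which the gaps widen, there is an environment in which a small move in that direction strictly lowers the fitness, exploration and exploitation of every type (Proposition 1). Equal prizes for the top $k$ of $I$ players, with $2\le k\le I-1$, are an example. For $k=I-1$ the noise can be normal (Proposition 2).

We then find the limits of this phenomenon (Proposition 3). In symmetric equilibria, convex schedules never admit a complete reversal, so convexity is the exact dividing line. For a general schedule, multiplying every gap by $I-1$ rules a complete reversal out. No smaller factor does so for all prize vectors, environments and equilibrium selections.

Convexity does not rescue the claim about hacking. Given any nonconstant prize vector and any strictly more skewed one, we construct an environment in which the change takes the share of hackers from zero to nearly one, in every equilibrium (Proposition 4). The conclusions of QXY therefore cannot be repaired by strengthening the order on prize vectors. A repair must restrict the environment.

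These are worst-case results. The type distributions and production functions are built for the purpose, as is the noise outside Proposition 2. We make no claim about how often reversals occur in practice.

[^1]: Statement numbers refer to the August 2025 draft. The abstract of a later revision (Qiu, Yu and Xu, 2026) maintains that more skewed rewards elicit more creative effort across the participant pool.

### 1.1 Literature Review

In two standard contest models, effort does increase in every prize gap. One has private abilities, linear costs and no noise (Moldovanu and Sela, 2001; see the formula following Lemma 4 in Goel, 2022). The other has identical players and additive noise, under the first-order approach (Lazear and Rosen, 1981; Drugov and Ryvkin, 2020). The model of QXY combines private abilities with noise, and our examples use both.

A related literature asks whether prize inequality discourages effort (Fang, Noe and Strack, 2020; Goel, 2022; Baranski and Goel, 2025; Whitmeyer, 2026). It moves money between ranks with the budget and the last prize held fixed, so some gap must shrink. In our comparisons no gap shrinks. The term *incentive reversal* is due to Winter (2009), who obtains the effect in teams whose members move sequentially. We know of no earlier simultaneous rank-order contest in which wider gaps lower every type's effort in a unique equilibrium.

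Convex rank rewards are known to be well behaved. Bayraktar and Zhang (2016, Remark 3.4) show that they satisfy the monotonicity condition of Lasry and Lions (2007), which gives uniqueness in a mean field game. The first part of our Proposition 3 is a comparative-statics counterpart of their observation, and it uses the same device of adding two incentive constraints. The converse, the sharp factor and the examples are our contribution.

## 2 Model

**Machine learning contest.** We use the model of QXY. There are $I\ge2$ players. Their private types are drawn independently from a distribution $F$ with a bounded density and with support a compact interval $\Theta$. A player of type $\theta$ chooses exploratory effort $a\ge0$ and exploitative effort $b\ge0$. The *fitness* of his model is
$$\mu=\nu(a,\theta)+\xi(b).$$
The functions $\nu$ and $\xi$ are twice differentiable. Each is strictly increasing and concave in effort and vanishes at zero effort, and $\xi'(b)\to0$ as $b\to\infty$.

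His score $s$ is an independent draw from $H_\mu$, which for $\mu>0$ has mean $\mu$, support $\mathbb R_+$ and a bounded density.

**Assumption 1** (Supermodularity). $\nu_{a\theta}>0$.

**Assumption 2** (FOSD). $H_\mu\le H_{\mu'}$ pointwise whenever $\mu>\mu'$.

**Prizes and payoffs.** The player with the $k$th highest score receives $R_k$, where $R_1\ge\dots\ge R_I\ge0$. His payoff is his prize plus $s-c(a+b)$. The cost $c$ is twice differentiable, nondecreasing and convex, with $c(0)=0$. We assume $\xi'(0)>c'(0)$, so zero fitness is never chosen.

An *environment* is a tuple $(F,\nu,\xi,c,H)$ with these properties.[^2] We write $C(\mu,\theta)$ for the least cost of fitness $\mu$. An equilibrium is a Bayesian Nash equilibrium in which every type plays a best reply. It may be mixed or asymmetric unless we say otherwise.

**Benchmark hacking.** Let $(a^\dagger(\theta),b^\dagger(\theta))$ be the optimal efforts in the *baseline*, where there are no prizes. Type $\theta$ *hacks the benchmark* if he chooses $a\le a^\dagger(\theta)$ and $b>b^\dagger(\theta)$.

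**Comparing prize vectors.** Write $\boldsymbol R\geqq\boldsymbol R'$ if $R_k-R_{k+1}\ge R'_k-R'_{k+1}$ for all $k<I$. Write $\boldsymbol R\succ\boldsymbol R'$ if, in addition, one of these inequalities is strict. Thus $\boldsymbol R\succ\boldsymbol 0$ means that $\boldsymbol R$ is nonconstant.

A player who beats each rival independently with probability $u$ expects the prize
$$w_{\boldsymbol R}(u)=\sum_{k=1}^I R_k\binom{I-1}{k-1}u^{I-k}(1-u)^{k-1}.$$
We call $w_{\boldsymbol R}$ the *prize schedule*. Its derivative is
$$w_{\boldsymbol R}'(u)=(I-1)\sum_{k=1}^{I-1}(R_k-R_{k+1})\binom{I-2}{k-1}u^{I-1-k}(1-u)^{k-1}.\tag{1}$$
Hence $\boldsymbol R\succ\boldsymbol R'$ implies $w'_{\boldsymbol R}>w'_{\boldsymbol R'}$ on $(0,1)$. The schedule is convex for winner-take-all and whenever $I=2$. It is not convex for equal prizes to the top $k$ players when $2\le k\le I-1$.

**Definition 1** (Complete reversal). Let $\boldsymbol R\succ\boldsymbol R'$. In a given environment, $\boldsymbol R$ *completely reverses* $\boldsymbol R'$ if there are symmetric pure equilibria with $\mu^*(\theta,\boldsymbol R)\le\mu^*(\theta,\boldsymbol R')$ for all $\theta$, strictly with positive probability.

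[^2]: Assumption 3 of QXY also restricts $\nu_a(0,\theta)$ as $\theta\to\pm\infty$, outside the support. All our examples have $c'=1$, $\xi'(0)=2$ and $\nu_a(0,\theta)=2\theta$, which meets that restriction once types are relabeled by $\log\theta$.

## 3 Complete Reversals

**Proposition 1.** *Suppose $w_{\boldsymbol R'}$ is not convex, and let $\boldsymbol\Delta\succ\boldsymbol0$. There are an environment and $t_0>0$ such that:*

1. *For each $t\in[0,t_0]$, the contest with prizes $\boldsymbol R'+t\boldsymbol\Delta$ has exactly one equilibrium. It is pure, symmetric and monotone in type.*
2. *For every type, equilibrium fitness, exploration and exploitation are all strictly decreasing in $t$ on $[0,t_0]$.*

The change may scale up all prizes, or it may add money to the first prize alone. Since only gaps affect behavior, a small change can also be made budget neutral when $R'_I>0$.

The construction has a weak group and a strong group of types, joined by a thin layer of intermediate types. Where the schedule is concave, the efforts of weak players are complements: one of them can afford to fall behind if others fall behind too. Weak players also threaten the strong, who respond by working harder, and this response discourages the weak.

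Now raise the stakes. The strong push ahead, the weak retreat, and complementarity amplifies the retreat. The strong then face so much less of a threat that they end up below where they started. Complementarity alone could create multiple equilibria, but the response of the strong offsets it and keeps the equilibrium unique.

The same mechanism can operate with the noise of Lazear and Rosen (1981).

**Proposition 2.** *Let $I\ge3$, $\boldsymbol R'=\boldsymbol\Delta=(1,\dots,1,0)$, and $H_\mu=N(\mu,1)$. There are $F,\nu,\xi,c$ and $t_0>0$ for which both conclusions of Proposition 1 hold.*

Normal scores have support $\mathbb R$ rather than $\mathbb R_+$, although QXY list them among their examples. All other assumptions hold. Both propositions follow from one criterion, proved in Appendix B.

## 4 The Limits of Reversal

Let $\mathcal P$ be the set of increasing homeomorphisms $\varphi$ of $[0,1]$ with $\varphi\ge\mathrm{id}$ and $\varphi\ne\mathrm{id}$. Such a map describes a fall in the score distribution: the score at quantile $y$ before the fall is at quantile $\varphi(y)$ after it. For $\boldsymbol R\succ\boldsymbol0$, define the *reversal factor*
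$$\lambda^*(\boldsymbol R)=\sup_{\varphi\in\mathcal P}\frac{\iint_{\Omega_\varphi}w'_{\boldsymbol R}(y)\,dx\,dy}{\iint_{\Omega_\varphi}w'_{\boldsymbol R}(x)\,dx\,dy},\qquad \Omega_\varphi=\{(x,y)\in(0,1)^2:y<x<\varphi(y)\}.$$

**Proposition 3.** *Let $\boldsymbol R\succ\boldsymbol R'\succ\boldsymbol0$.*

1. *If $w_{\boldsymbol R}$ or $w_{\boldsymbol R'}$ is convex, then $\boldsymbol R$ completely reverses $\boldsymbol R'$ in no environment.*
2. *The same holds, for any schedules, if $\boldsymbol R\geqq(I-1)\boldsymbol R'$.*
3. *Let $\boldsymbol R=\lambda\boldsymbol R'$ with $\lambda>1$. A complete reversal occurs in some environment if $\lambda<\lambda^*(\boldsymbol R')$, and in none if $\lambda>\lambda^*(\boldsymbol R')$.*
4. *$\lambda^*(1,\dots,1,0)=I-1$. Hence the factor in part 2 cannot be reduced.*

To see where $I-1$ comes from, consider the vector $(1,\dots,1,0)$ and two fitness levels that are far apart. If all rivals choose the high level, dropping to the low one loses $(I-1)/I$ in expected prize. If all rivals choose the low level, climbing to the high one gains only $1/I$. Low effort can therefore persist under stakes almost $I-1$ times those that sustain high effort. Part 2 says that no prize vector, noise or heterogeneity can produce a larger ratio.

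The examples behind parts 3 and 4 compare two strict, symmetric, monotone equilibria. Unlike Proposition 1, they do not assert uniqueness.

**Corollary 1.** *For $\boldsymbol R'\succ\boldsymbol0$, the following are equivalent.*

1. *$w_{\boldsymbol R'}$ is not convex.*
2. *Some $\boldsymbol R\succ\boldsymbol R'$ completely reverses $\boldsymbol R'$ in some environment.*
3. *Some $\boldsymbol R\succ\boldsymbol R'$ does so in an environment where both contests have a unique equilibrium.*

This is immediate from Proposition 1 and part 1 of Proposition 3.

## 5 Benchmark Hacking

A convex schedule prevents all types from falling back together. It does not prevent nearly all of them from doing so.

**Proposition 4.** *Let $\boldsymbol R\succ\boldsymbol R'\succ\boldsymbol0$ and $\eta>0$. There are an environment, in which both contests have equilibria, and a set $\Theta_L$ of types with probability at least $1-\eta$, such that:*

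1. *In every equilibrium under $\boldsymbol R'$, no type hacks the benchmark.*
2. *In every equilibrium under $\boldsymbol R$, every type in $\Theta_L$ hacks the benchmark.*
3. *Every type in $\Theta_L$ has strictly lower fitness in every equilibrium under $\boldsymbol R$ than in every equilibrium under $\boldsymbol R'$.*

The increase in prizes may be arbitrarily large, and the schedules may be convex. In the example, a small elite initially scores within a narrow range that the other contestants can cross with a little more effort. This makes exploration worthwhile for them. Higher stakes lift the elite out of that range. The others then keep only enough incentive to tune their models beyond the baseline.

Thus Proposition 3 of QXY, and the hacking claim in their Corollary 3, fail in some environment for *every* pair $\boldsymbol R\succ\boldsymbol R'\succ\boldsymbol0$. Our examples do not affect their comparison between a contest and the baseline, in which rivals play no role.

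## 6 Conclusion

Wider prize gaps strengthen each contestant's incentives against a fixed field, yet they can weaken the whole field in equilibrium. This is possible exactly when the initial schedule is nonconvex, and multiplying all gaps by $I-1$ always prevents it. For benchmark hacking, no widening of the gaps in a nontrivial contest is safe in all environments.

Two questions remain. Our examples with unique equilibria use small prize changes, and we do not know the sharp reversal factor under uniqueness. It would also be useful to find testable restrictions on noise and costs under which higher stakes do reduce hacking.

## A Constructing Environments

Write $\mathcal E(s)=1-e^{-s}$. When we define $H_\mu$ only on an interval $[\mu_-,\mu_+]$, we extend it to all $\mu>0$ by rescaling the distribution at the nearer endpoint: $H_\mu(s)=H_{\mu_\pm}(s\mu_\pm/\mu)$. This preserves all assumptions on $H$.

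All our examples have $c(e)=e$. We specify how much fitness a type supplies at each marginal reward $p$, and recover $\nu$ and $\xi$ from this.

Fix $\gamma\in(0,\frac12]$. Let $M$ vanish on $(0,\frac12]$, be smooth with $M'>0$ on $[\frac12,\infty)$, and satisfy $M(z)=1-\gamma/z$ for $z\ge1$. A *step* is a smooth nondecreasing function that vanishes on $(0,1]$ and is eventually constant.

**Lemma 1.** *Let $\Theta\subset(0,\infty)$ be a compact interval, let $\bar x>0$, and let $\tilde X,Z_1,Z_2$ be steps. Let $\kappa>0$ and $\chi_1,\chi_2\ge0$ be smooth on $\Theta$, with $\chi_k(\theta)=0$ for $\theta\le1$, and suppose*
$$\Big(\frac{\kappa}{\theta}\Big)'>4\sum_k\max\{-\chi_k',0\}\int_1^\infty uZ_k'(u)\,du\quad\text{on }\Theta.\tag{2}$$
*Define*
$$X(p)=\bar xM(p)+\tilde X(p),\qquad Y(p,\theta)=\kappa(\theta)M(\theta p)+\sum_k\chi_k(\theta)Z_k(p),\qquad S=X+Y.$$
*There are $\nu,\xi$ satisfying the assumptions of Section 2, with $c(e)=e$, such that:*

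1. *$C_\mu(S(p,\theta),\theta)=p$ for $p\ge1$. On this range, exploitation is strictly increasing in $p$. Exploration is zero if $\theta p\le\frac12$ and strictly increasing in $p$ otherwise.*
2. *Every best reply lies in the* window *$[S(1,\theta),S(\infty,\theta))$. If the expected prize $g$ is differentiable in own fitness there, every best reply satisfies $\mu=S(1+g'(\mu),\theta)$.*
3. *A type who chooses $S(p,\theta)$ hacks the benchmark if and only if $p>1$ and $\theta p\le\frac12$.*
4. *If $H_\mu$ is continuous in $\mu$, every contest has an equilibrium.*

*Proof.* Put $b(p)=\int_0^pu\,X'(u)\,du$ and $a(p,\theta)=\int_0^pu\,Y_p(u,\theta)\,du$. These have positive derivatives in $p$ for $p\ge\frac12$ and $p\ge\frac1{2\theta}$, respectively. Both tend to infinity, because $zM'(z)=\gamma/z$ for $z\ge1$.

Define $\xi(b(p))=X(p)$ and $\nu(a(p,\theta),\theta)=Y(p,\theta)$. Then $\xi'(b(p))=1/p$ and $\nu_a(a(p,\theta),\theta)=1/p$. So both functions are smooth, strictly increasing and strictly concave in effort, with $\xi'(0)=2$ and $\xi'(\infty)=0$.

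Differentiating the identity for $\nu_a$ gives $\nu_{a\theta}=-\nu_{aa}a_\theta$. It therefore suffices to show $a_\theta>0$. With $n(z)=\int_0^zuM'(u)\,du$, we have
$$a_\theta=\Big(\frac\kappa\theta\Big)'n(\theta p)+\frac\kappa\theta\,p\,n'(\theta p)+\sum_k\chi_k'\int_0^puZ_k'(u)\,du.$$
The first term is nonnegative and the second is positive. The third vanishes unless $\theta,p\ge1$. In that case $n(\theta p)\ge M(1)/2\ge\frac14$, and (2) applies.

The pair $(a(p,\theta),b(p))$ uniquely maximizes $p(\nu+\xi)-a-b$. It is therefore the cheapest way to produce $S(p,\theta)$, which gives part 1.

By Assumption 2, $g$ is nondecreasing. The function $\mu-C(\mu,\theta)$ increases strictly up to $S(1,\theta)$ and tends to $-\infty$ at $S(\infty,\theta)$. This gives part 2. The baseline corresponds to $p=1$, so part 3 follows from part 1.

Finally, all best replies lie in a fixed compact box of efforts with $b\ge b(1)$, on which payoffs are continuous. A Bayesian game with independent types, compact type and action spaces and continuous payoffs has an equilibrium in mixed strategies (Milgrom and Weber, 1985, Theorem 1). Changing it on a null set makes every type play a best reply. □

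## B Complete Reversals

### B.1 A criterion

Fix $H$, $\boldsymbol R'$, $\boldsymbol\Delta$, a number $q\in(0,1)$, and levels $0<\mu_1<\mu_2$. Suppose expected prizes are smooth in the fitness profile near $[\mu_1,\mu_2]^I$.

In the *reference profile*, each rival independently plays $\mu_1$ with probability $q$ and $\mu_2$ otherwise. A player's *marginal return* is the derivative of his expected prize in his own fitness $\mu$. Against the reference profile, define:

- $G(\mu)$ and $r(\mu)$, the marginal returns under $\boldsymbol R'$ and under $\boldsymbol\Delta$;
- $\beta_k(\mu)$, the derivative of the marginal return under $\boldsymbol R'$ when all rivals at $\mu_k$ raise their fitness together.

Write $\beta_{jk}=\beta_k(\mu_j)$, $r_k=r(\mu_k)$ and $d_k=G'(\mu_k)$.

**Lemma 2.** *Suppose $G,r>0$ on $[\mu_1,\mu_2]$ and*

- *(a) $\beta_{12}<0$, $\beta_{21}>0$ and $\beta_{22}>0$;*
- *(b) $\beta_1(\mu)/r(\mu)>\beta_{21}/r_2$ for all $\mu\in[\mu_1,\mu_2)$;*
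- *(c) $d_1\ge0$ and $d_2+\beta_{22}+\rho>0$, where $\rho=|\beta_{12}|\beta_{21}/\beta_{11}$.*

*Then there are $F,\nu,\xi,c$ and $t_0>0$ for which both conclusions of Proposition 1 hold.*

*Proof.* **Step 1. A linear model.** By (a) and (b), $\beta_{11}>0$ and $\rho>0$. For $\omega>0$, set
$$e_1=\frac{\beta_{11}-r_1\beta_{21}/r_2}{1+\omega},\qquad e_2=\beta_{22}+\rho,\qquad m_k=e_k+d_k.$$
All four numbers are positive by (a)–(c). The equations $e_kx_k=\beta_{k1}x_1+\beta_{k2}x_2+r_k$, for $k=1,2$, have the solution
$$x_1^*=-\frac{(1+\omega)r_2}{\beta_{21}},\qquad x_2^*=-\frac{\omega r_2}{\rho}.$$
The implied change in the marginal return is
$$\Lambda(\mu):=\beta_1(\mu)x_1^*+\beta_2(\mu)x_2^*+r(\mu)=\Big[r(\mu)-\frac{r_2\beta_1(\mu)}{\beta_{21}}\Big]-\omega r_2\Big[\frac{\beta_1(\mu)}{\beta_{21}}+\frac{\beta_2(\mu)}{\rho}\Big].$$
By (b), the first bracket is negative on $[\mu_1,\mu_2)$ and zero at $\mu_2$. The second is positive near $\mu_2$. Fix $\omega$ so small that $\Lambda<0$ on $[\mu_1,\mu_2]$.

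To handle asymmetric profiles, let $P$ be the $I\times I$ matrix that averages over rivals. It has zeros on the diagonal and $1/(I-1)$ elsewhere, so its eigenvalues are $1$ and $-1/(I-1)$. Define the symmetric matrix
$$N=\beta_{11}P+\beta_{12}\beta_{21}P^2(e_2\mathrm{Id}-\beta_{22}P)^{-1}.$$
On constant vectors its eigenvalue is $\beta_{11}-|\beta_{12}|\beta_{21}/\rho=0$. On their orthogonal complement both terms are negative. Hence $N$ is negative semidefinite.

**Step 2. The environment.** Let $f_k$ be smooth, odd and eventually constant, with $0\le f_k'\le1/m_k$ and $f_k(y)=y/m_k$ for $|y|\le L_k$. Write $\bar f_k=\max f_k$. Take $L_1=1$, and then $L_2=m_2\beta_{21}\bar f_1/\rho$.

Let $\hat\chi_1,\hat\chi_2$ be smooth $[0,1]$-valued functions with disjoint supports. We require that $\hat\chi_k=1$ near $\mu_k$ and that $G'<m_k-e_k/2$ on the support of $\hat\chi_k$. This is possible because $G'(\mu_k)=m_k-e_k$.

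For small $\varepsilon>0$, put $p_k=1+G(\mu_k)$ and apply Lemma 1 with
$$\gamma=\varepsilon^2,\quad \bar x=\frac{\mu_1}2,\quad \tilde X=0,\quad \kappa=\kappa_0\theta^2,\quad Z_k(p)=\varepsilon\Big[\bar f_k+f_k\Big(\frac{p-p_k}\varepsilon\Big)\Big],\quad \chi_k=\hat\chi_k\circ T.$$
Here $T(\theta)=\bar x+\kappa_0\theta^2$ and $\Theta=[\theta_1,\theta_2]$ with $\theta_1=2$. The numbers $\kappa_0$ and $\theta_2$ are chosen so that $T(\theta_k)=\mu_k-\varepsilon\bar f_k$ for $k=1,2$.

Condition (2) holds, since its left side tends to $\mu_1/8$ and its right side is $O(\varepsilon)$. For $p\ge1$,
$$S(p,\theta)=T(\theta)+\sum_k\chi_k(\theta)Z_k(p)-\varepsilon^2\,\frac{\bar x+\kappa_0\theta}{p}.\tag{3}$$
In particular, $S_\theta>0$, and the window of type $\theta$ lies within $O(\varepsilon)$ of $T(\theta)$.

Let $\Theta_1=[\theta_1,\theta_1+\varepsilon^2]$ and $\Theta_2=[\theta_2-\varepsilon^2,\theta_2]$. Let $F$ spread mass $(1-\varepsilon^2)q$ uniformly on $\Theta_1$, mass $(1-\varepsilon^2)(1-q)$ uniformly on $\Theta_2$, and mass $\varepsilon^2$ uniformly in between. Set $t_0=\varepsilon^2$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in types, in strategies within the windows, and in $t\in[0,t_0]$.

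**Step 3. Best replies.** Let $G_i$ be player $i$'s marginal return against any strategies within the windows. These strategies converge in distribution to the reference profile, so $G_i'=G'+o(1)$.

If $\chi_k(\theta)>0$, then $S_p\le1/m_k+O(\varepsilon^2)$ and $G_i'\le m_k-e_k/3$ on the window. If both $\chi_k(\theta)$ vanish, then $S_p=O(\varepsilon^2)$. In either case, the product of any value of $S_p(\cdot,\theta)$ on $[1,\infty)$ and any value of $G_i'$ on the window is bounded above by a constant less than one.

The equation $\mu=S(1+G_i(\mu),\theta)$ therefore has only one solution. So best replies are unique and every equilibrium is pure. Since $S_\theta>0$, marginal cost falls with type, and best replies are monotone.

Let $\mu$ and $\tilde\mu$ be one type's best replies to two marginal returns $G_i$ and $\tilde G_i$. By the mean value theorem,
$$\mu-\tilde\mu=\varsigma\,\big[G_i(\tilde\mu)-\tilde G_i(\tilde\mu)\big],\qquad \varsigma=\frac{\sigma}{1-\sigma d}.\tag{4}$$
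Here $\sigma>0$ is a value of $S_p$ between the two marginal rewards, and $d$ is a value of $G_i'$ on the window. The factor $\varsigma$ is positive and uniformly bounded.

**Step 4. Locating all equilibria.** In an equilibrium, define $y_k\in\mathbb R^I$ by
$$y_{k,i}=\varepsilon^{-1}\big(\mathbb E[\mu_i(\theta)\mid\theta\in\Theta_k]-\mu_k\big),$$
and put $\zeta_k=P(\beta_{k1}y_1+\beta_{k2}y_2)$. These vectors are bounded. For bounded $y$, Taylor's theorem and independence of types give
$$G_i(\mu_k+\varepsilon y)=G(\mu_k)+\varepsilon\big(d_ky+\zeta_{k,i}+o(1)\big).$$
The intermediate types and the prize change contribute only $O(\varepsilon^2)$.

By (3), a type in $\Theta_k$ who chooses $\mu_k+\varepsilon y$ thus satisfies $y=f_k(d_ky+\zeta_{k,i})+o(1)$. The map $y\mapsto y-f_k(d_ky+\zeta)$ has slope at least $\min\{1,e_k/m_k\}$. Hence
$$y=\psi_k(\zeta_{k,i})+o(1),$$
where $\psi_k(\zeta)$ is the unique zero of that map. The function $\psi_k$ vanishes at $0$ and has slope in $[0,1/e_k]$. It equals $\zeta/e_k$ for $|\zeta|\le L_ke_k/m_k$.

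Any limit point of $(y_1,y_2)$ as $\varepsilon\to0$ satisfies $y_k=\psi_k(\zeta_k)$ coordinatewise. We show that it is zero. In the maximum norm, $\|y_1\|\le\bar f_1$ and
$$e_2\|y_2\|\le\|\zeta_2\|\le\beta_{21}\bar f_1+\beta_{22}\|y_2\|.$$
So $\|y_2\|\le\beta_{21}\bar f_1/\rho$, and $\|\zeta_2\|\le e_2\beta_{21}\bar f_1/\rho=L_2e_2/m_2$. Thus $\psi_2$ acts linearly, and
$$y_2=\beta_{21}(e_2\mathrm{Id}-\beta_{22}P)^{-1}Py_1,\qquad y_1=\psi_1(Ny_1).$$
Because $\zeta\psi_1(\zeta)\ge0$ for all $\zeta$, we get $y_1\cdot Ny_1\ge0$. Since $N$ is negative semidefinite, $Ny_1=0$. Hence $y_1=y_2=0$.

Consequently, in every equilibrium, all types in $\Theta_k$ have fitness $\mu_k+o(\varepsilon)$ and marginal reward $p_k+o(\varepsilon)$. They are on the linear part of $f_k$. When (4) compares two equilibria, these types therefore have $\varsigma=1/e_k+o(1)$.

**Step 5. Comparing equilibria.** Take any equilibria at $t$ and $\tilde t$. Let $\tau=t-\tilde t$, let $\delta_i(\theta)$ be the difference in fitness, and put
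$$x_{k,i}=\mathbb E[\delta_i(\theta)\mid\theta\in\Theta_k],\qquad \mathcal D=|\tau|+\sup_{i,\theta}|\delta_i(\theta)|.$$
By the mean value theorem and independence, throughout the windows,
$$G_i(\mu)-\tilde G_i(\mu)=\beta_1(\mu)(Px_1)_i+\beta_2(\mu)(Px_2)_i+r(\mu)\tau+o(1)\mathcal D.\tag{5}$$
Averaging (4) over $\Theta_k$ gives
$$e_kx_k=P(\beta_{k1}x_1+\beta_{k2}x_2)+r_k\tau\mathbf 1+o(1)\mathcal D,\qquad k=1,2.$$
The linear part of this system is nonsingular. Indeed, eliminating $x_2$ leaves the positive definite matrix $e_1\mathrm{Id}-N$. Hence $x_k=\tau x_k^*\mathbf1+o(1)\mathcal D$, and the right side of (5) equals $\tau\Lambda(\mu)+o(1)\mathcal D$.

Now apply (4) to all types. It gives $\mathcal D\le O(|\tau|)+o(1)\mathcal D$, so $\mathcal D=O(|\tau|)$ for small $\varepsilon$. Taking $\tau=0$ proves that there is at most one equilibrium. One exists by Lemma 1, and uniqueness makes it symmetric.

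For $\tau>0$ and every type, we obtain
$$\delta_i(\theta)=\varsigma\tau\big(\Lambda(\tilde\mu_i(\theta))+o(1)\big)<0.$$
All types exceed $1$, so by part 1 of Lemma 1 both efforts fall strictly with fitness. □

### B.2 Nonconvex schedules

*Proof of Proposition 1.* Put $v(s)=w'_{\boldsymbol R'}(\mathcal E(s))$. By (1) and nonconvexity, there is a compact interval $J\subset(0,\infty)$, with an interior point $s_0$, on which $v>0$ and $v'<0$. For smooth functions supported in $J$, write
$$\langle D,\tilde D\rangle=\int vD'\tilde D\,ds.$$

Choose a smooth probability density $D_2$ supported in $J$ with $(vD_2)'(s_0)>0$. Then also $D_2'(s_0)>0$. Let $D_1(s)=\ell^{-1}\vartheta((s-s_0)/\ell)$, where $\vartheta$ is a smooth probability density supported in $[-1,1]$.

Integration by parts gives $\langle D_k,D_k\rangle=-\frac12\int v'D_k^2>0$. As $\ell\to0$,
$$\langle D_1,D_1\rangle\to\infty,\qquad \langle D_2,D_1\rangle\to v(s_0)D_2'(s_0)>0,\qquad \langle D_1,D_2\rangle\to-(vD_2)'(s_0)<0.$$
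The numbers $r_k=\int D_k\,dw_{\boldsymbol\Delta}(\mathcal E)$ have positive finite limits. Fix $\ell$ so small that
$$\langle D_1,D_2\rangle<0<\langle D_2,D_1\rangle,\qquad \frac{\langle D_1,D_1\rangle}{r_1}>\frac{\langle D_2,D_1\rangle}{r_2}.\tag{6}$$

Let $q=\frac12$, $\mu_1=1-h$ and $\mu_2=1+h$. Let $\alpha(\mu)$ be smooth, equal to $0$ for $\mu\le\mu_1$, equal to $1$ for $\mu\ge\mu_2$, and strictly between these values otherwise. For $|\mu-1|\le2h$, set
$$D^\mu=(1-\alpha(\mu))D_1+\alpha(\mu)D_2,\qquad H_\mu=\mathcal E-\int_{\mu_1}^{\mu}D^z\,dz+\frac12\int_{\mu_1}^{\mu_2}D^z\,dz.$$
For small $h$, each $H_\mu$ is a distribution function with a positive bounded density. Its mean is $1+(\mu-\mu_1)-h=\mu$. Assumption 2 holds because $D^\mu\ge0$.

Suppose each rival's score has distribution $A$. The marginal return under a schedule $w$ is then
$$-\int w(A)\,(D^\mu)'\,ds=\int D^\mu\,dw(A).$$
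At the reference profile, $A=\frac12(H_{\mu_1}+H_{\mu_2})=\mathcal E$. Hence $G,r>0$, and $r(\mu_k)$ is the number $r_k$ above. Also $d_1=d_2=0$, because $\alpha'(\mu_k)=0$.

Raising the rivals at $\mu_k$ changes $A$ at rate $-D_k/2$, so $\beta_k(\mu)=\frac12\langle D^\mu,D_k\rangle$. Conditions (a) and (c) follow. Both $\beta_1(\mu)$ and $r(\mu)$ are affine in $\alpha(\mu)$, so (6) gives (b). Lemma 2 completes the proof. □

### B.3 Normal noise

*Proof of Proposition 2.* Let $n=I-1\ge2$, $\mu_1=1$ and $\mu_2=1+\ell$. We verify the conditions of Lemma 2, first taking $\ell$ large and then $q$ small. Note that $r=G>0$.

Measure fitness by $z=\mu-\mu_2\in[-\ell,0]$, and measure scores from $\mu_2$ as well. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The expected prize is
$$1-\int\phi(s-z)\big[q\bar\Phi(s+\ell)+(1-q)\bar\Phi(s)\big]^n\,ds.$$
The functions $G$, $\beta_2$ and $\beta_1/q$ extend smoothly to $q=0$. Define
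$$K(m)=\int e^{-y^2}\bar\Phi(m+y)^{n-1}\,dy,\qquad Q(z)=(z+\ell)K\Big(\frac{z-\ell}2\Big)-K'\Big(\frac{z-\ell}2\Big).$$
We have $K>0$ and $K'<0$. The functions $K,K',K''$ are bounded, and $K\ge K(0)$ on $(-\infty,0]$. In particular, $Q>0$ on $[-\ell,0]$.

At $q=0$, completing squares gives
$$G(z)=n\int\phi(s-z)\phi(s)\bar\Phi(s)^{n-1}ds=\frac n{2\pi}e^{-z^2/4}K(z/2),$$
$$\frac{\beta_1(z)}q=n\int(z-s)\phi(s-z)\phi(s+\ell)\bar\Phi(s)^{n-1}ds=\frac n{4\pi}e^{-(z+\ell)^2/4}Q(z).$$
Thus $\Psi=\beta_1/(qG)$ is a positive constant times $e^{-z\ell/2}Q(z)/K(z/2)$. Since $Q(0)=O(\ell)$, there is $c_0>0$, depending only on $n$, such that
$$\Psi(z)/\Psi(0)\ge c_0\,\ell^{-1}e^{-z\ell/2}Q(z).\tag{7}$$
For large $\ell$, consider three ranges.

- On $[-1,0]$, we have $Q\ge(\ell-1)K(0)$ and $Q'=O(\ell)$. Hence $(\log\Psi)'=-\ell/2+O(1)<0$.
- On $[1-\ell,-1]$, we have $Q\ge K(0)$. The right side of (7) is at least $c_0K(0)e^{\ell/2}/\ell>1$.
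- On $[-\ell,1-\ell]$, put $m=(z-\ell)/2=-\ell+O(1)$. Restricting the integral below to $y\in[\ell/3,\ell/3+1]$ gives
$$Q(z)\ge-K'(m)=(n-1)\int e^{-y^2}\bar\Phi(m+y)^{n-2}\phi(m+y)\,dy\ge e^{-\ell^2/3-O(\ell)}.$$
The right side of (7) is then at least $e^{\ell^2/6-O(\ell)}>1$.

So $\Psi(z)>\Psi(0)>0$ on $[-\ell,0)$, and $\Psi'(0)<0$. By smoothness these properties persist for small $q>0$. This proves (b) and $\beta_{21}>0$.

Shifting all fitness levels together changes nothing, so $G'+\beta_1+\beta_2=0$. At $q=0$, therefore, $\beta_2=-G'$, and
$$\frac{G'(z)}{G(z)}=-\frac z2+\frac{K'(z/2)}{2K(z/2)}.$$
This is negative at $z=0$ and, for large $\ell$, positive at $z=-\ell$. Hence $d_1>0$ and $\beta_{12}<0<\beta_{22}$ for small $q$. Finally,
$$d_2+\beta_{22}+\rho=\beta_{21}\big(|\beta_{12}|/\beta_{11}-1\big)>0,$$
because $\beta_{11}=O(q)$ while $|\beta_{12}|$ has a positive limit. Conditions (a) and (c) hold. □

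## C The Limits of Reversal

*Proof of Proposition 3.* **A necessary condition.** Suppose $\boldsymbol R$ completely reverses $\boldsymbol R'$. Let $A$ and $B$ be a player's ex ante score distributions in the equilibria under $\boldsymbol R$ and $\boldsymbol R'$, respectively. They are continuous and strictly increasing, with $A\ge B$ and $A\ne B$. Hence $\varphi=A\circ B^{-1}\in\mathcal P$.

For one type, write $\mu=\mu^*(\theta,\boldsymbol R)$ and $\mu'=\mu^*(\theta,\boldsymbol R')$. His two incentive constraints give
$$\int w_{\boldsymbol R}(A)\,d(H_{\mu'}-H_\mu)\le\big[C(\mu',\theta)-\mu'\big]-\big[C(\mu,\theta)-\mu\big]\le\int w_{\boldsymbol R'}(B)\,d(H_{\mu'}-H_\mu).$$
Averaging the outer terms over types and integrating by parts yields
$$\int(A-B)\,dw_{\boldsymbol R}(A)\le\int(A-B)\,dw_{\boldsymbol R'}(B).$$
Substitute $x=A(s)$ on the left and $y=B(s)$ on the right. The inequality becomes
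$$\iint_{\Omega_\varphi}w'_{\boldsymbol R}(x)\,dx\,dy\le\iint_{\Omega_\varphi}w'_{\boldsymbol R'}(y)\,dx\,dy.\tag{8}$$

**Part 1.** On $\Omega_\varphi$ we have $y<x$. If $w_{\boldsymbol R'}$ is convex, then $w'_{\boldsymbol R}(x)>w'_{\boldsymbol R'}(x)\ge w'_{\boldsymbol R'}(y)$. If $w_{\boldsymbol R}$ is convex, then $w'_{\boldsymbol R}(x)\ge w'_{\boldsymbol R}(y)>w'_{\boldsymbol R'}(y)$. Either case contradicts (8).

**Part 2.** The case $I=2$ is covered by part 1, so let $I\ge3$. By (1), $w'_{\boldsymbol R'}(u)/(1-u)^{I-2}$ is nondecreasing. Whenever $0<y<\varphi(y)$, it follows that
$$\int_y^{\varphi(y)}w'_{\boldsymbol R'}(x)\,dx\ge w'_{\boldsymbol R'}(y)\int_y^{\varphi(y)}\Big(\frac{1-x}{1-y}\Big)^{I-2}dx>w'_{\boldsymbol R'}(y)\,\frac{\varphi(y)-y}{I-1}.\tag{9}$$
For the last inequality, the integrand is strictly decreasing, its average over $[y,1]$ is $1/(I-1)$, and $\varphi(y)<1$. Integrating (9) over $y$ and using $w'_{\boldsymbol R}\ge(I-1)w'_{\boldsymbol R'}$ contradicts (8).

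**Part 3.** Inequality (8) excludes $\lambda>\lambda^*(\boldsymbol R')$. If $\lambda<\lambda^*(\boldsymbol R')$, then (8) holds strictly for some $\varphi\in\mathcal P$. We may replace $\varphi$ by one of its Bernstein polynomials of high degree, since these lie in $\mathcal P$ and converge uniformly to $\varphi$.

Let $B=\mathcal E$ and $A=\varphi\circ\mathcal E$. Both have bounded densities and support $\mathbb R_+$. Their means are $1$ and some $m<1$. For $z\in[0,1]$, assign the distribution $A_z=(1-z)A+zB$ to the fitness $m+z(1-m)$. We call $z$ the *weight* of that fitness.

If each rival's average weight is $z$, the marginal return under $\boldsymbol R$ is constant on $(m,1)$ and equals
$$G_{\boldsymbol R}(z)=\frac1{1-m}\int(A-B)\,dw_{\boldsymbol R}(A_z).$$
This is continuous in $z$. The strict form of (8) says that $G_{\boldsymbol R}(0)<G_{\boldsymbol R'}(1)$. We can therefore choose $\delta<\frac14$ and $1<p_-<p_+$ such that
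$$1+G_{\boldsymbol R}<p_-\ \text{ on }[0,\delta],\qquad 1+G_{\boldsymbol R'}>p_+\ \text{ on }[1-\delta,1].$$

Let $F$ be uniform on $[1,2]$. Apply Lemma 1 with $\kappa=\gamma\theta^2$, $\chi_k=0$ and $\bar x=m+(1-m)\delta/2$. Let $\tilde X$ rise from $0$ at $p_-$ to its final value $(1-m)(1-\delta)$ at $p_+$.

For small $\gamma$, all windows lie in $(m,1)$. Moreover, $S(p,\theta)$ has weight below $\delta$ when $1\le p\le p_-$, and above $1-\delta$ when $p\ge p_+$.

Each type has the unique best reply $S(1+G_{\boldsymbol R}(z),\theta)$, which increases with $\theta$. Its average weight is a continuous function of $z$ that maps $[0,\delta]$ into itself. The corresponding function under $\boldsymbol R'$ maps $[1-\delta,1]$ into itself. Fixed points of these two functions give strict, symmetric, monotone equilibria, and every type has lower fitness under $\boldsymbol R$.

**Part 4.** Here $w'(u)=(I-1)(1-u)^{I-2}$. The case $I=2$ is immediate. For $I\ge3$, (9) gives $\lambda^*\le I-1$. Take $\varphi(y)=y^{1/j}$ and let $j\to\infty$. The ratio defining $\lambda^*$ tends to
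$$\frac{\int_0^1(1-y)w'(y)\,dy}{\int_0^1xw'(x)\,dx}=\frac{(I-1)/I}{1/I}=I-1.\qquad\square$$

## D Benchmark Hacking

*Proof of Proposition 4.* We may decrease $\eta$. We fix $\eta$ first, then a width $\ell<\frac12$, and finally $\gamma$.

**Scores.** Let $U^1,U^2,U^3$ be the uniform distribution functions on $[0,1]$, $[2,2+\ell]$ and $[3,4]$. Put
$$H^k=\tfrac12(\mathcal E+U^k)\quad(k=1,2,3),\qquad H^0=H^1+D,\qquad D(s)=\tfrac1{50}\max\{0,\min\{s-2,\,2+\ell-s\}\}.$$
Since $e^{-5/2}/2>1/50$, all four have positive bounded densities. They satisfy $H^0\ge H^1\ge H^2\ge H^3$, and their means satisfy $\mu^0<\mu^1<\mu^2<\mu^3$. Define $H_\mu$ by linear interpolation between consecutive means.

Let $\Pi_i(s)$ be player $i$'s expected prize when his score is $s$. His marginal return is constant on $(\mu^0,\mu^1)$ and on $(\mu^2,\mu^3)$, with respective values
$$G_i^L=\frac{\int D\,d\Pi_i}{\int D\,ds},\qquad G_i^H=\frac{\int\Pi_i\,d(U^3-U^2)}{2(\mu^3-\mu^2)}.$$

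**Two estimates.** Suppose all fitness levels lie in $[\mu^0,\mu^3]$, and each player's fitness is below $\mu^1$ with probability at least $1-\eta$. The technology below will ensure this.

Every rival's score distribution is then uniformly within $O(\eta+\ell)$ of $H^1$. Since $\mu^3-\mu^2=\frac34-\frac\ell4$, under $\boldsymbol R$ we have
$$G_i^H=\Gamma_{\boldsymbol R}+O(\eta+\ell),\qquad \Gamma_{\boldsymbol R}=\frac23\Big[\int_3^4w_{\boldsymbol R}(H^1(s))\,ds-w_{\boldsymbol R}(H^1(2))\Big],$$
and likewise under $\boldsymbol R'$. By (1), $\Gamma_{\boldsymbol R}>\Gamma_{\boldsymbol R'}>0$. Choose $p_-,p_+$ with $1+\Gamma_{\boldsymbol R'}<p_-<p_+<1+\Gamma_{\boldsymbol R}$. Fix $\eta$ so small that, for all small $\ell$,
$$1+G_i^H<p_-\ \text{ under }\boldsymbol R',\qquad 1+G_i^H>p_+\ \text{ under }\boldsymbol R.\tag{10}$$

Next let $h_j$ be rival $j$'s score density. Under $\boldsymbol R$,
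$$\Pi_i'(s)=\sum_{j\ne i}h_j(s)\sum_{k<I}(R_k-R_{k+1})\Pr[\text{exactly }k-1\text{ rivals other than }j\text{ exceed }s].$$
On $[2,2+\ell]$, every rival's distribution function lies in a fixed compact subinterval of $(0,1)$. Both prize vectors are nonconstant. Hence there are $c_1,c_2>0$, depending only on the two vectors, such that in both contests
$$c_1\sum_{j\ne i}h_j\le\Pi_i'\le c_2\sum_{j\ne i}h_j\quad\text{on }[2,2+\ell].\tag{11}$$
Put $c_3=2Ic_2$. Fix $\ell$ so small that (10) holds and $c_1\eta/(8\ell)>1+c_3$.

**Types and technology.** Let
$$\Theta=\Big[\tfrac1{2(2+c_3)},\,2\Big],\qquad \Theta_L=\Big[\tfrac1{2(2+c_3)},\,\tfrac1{2(1+c_3)}\Big],\qquad \Theta_H=[2-\gamma,\,2].$$
Spread mass $1-\eta$ uniformly on $\Theta_L$, mass $\eta(1-\ell)$ uniformly on $\Theta_H$, and mass $\eta\ell$ uniformly in between.

Apply Lemma 1 with $\bar x=(\mu^0+\mu^1)/2$ and $\tilde X=Z_2=\chi_2=0$. Choose $\kappa$ with $(\kappa/\theta)'>0$ and
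$$\kappa(1)\le\tfrac14(\mu^1-\mu^0),\qquad \bar x+\kappa(2)=\mu^2+\tfrac\ell4(\mu^3-\mu^2).$$
Let $\chi_1$ be nondecreasing, zero for $\theta\le1$, and equal to one near $2$. Let $Z_1$ rise from $0$ at $p_-$ to its final value $(1-\frac\ell2)(\mu^3-\mu^2)$ at $p_+$. Condition (2) holds because $\chi_1'\ge0$.

For small $\gamma$, the following properties hold.

- Every window lies in $(\mu^0,\mu^3)$.
- The windows of types $\theta\le1$ lie in $(\mu^0,\mu^1)$, and those of $\Theta_H$ lie in $(\mu^2,\mu^3)$.
- For $\theta\in\Theta_H$, the distribution $H_{S(p,\theta)}$ puts weight at least $\frac12$ on $H^2$ if $1\le p\le p_-$, and weight at most $\ell$ on $H^2$ if $p\ge p_+$.

Equilibria exist by Lemma 1, and (10) and (11) apply to all of them. A type $\theta\le1$ chooses $S(1+G_i^L,\theta)$, and a type in $\Theta_H$ chooses $S(1+G_i^H,\theta)$.

**Equilibria under $\boldsymbol R'$.** By (10), types in $\Theta_H$ put weight at least $\frac12$ on $H^2$. Thus $h_j\ge\eta/(8\ell)$ on $[2,2+\ell]$, and (11) gives $G_i^L>1+c_3$.

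Every type $\theta\le1$ therefore has marginal reward $p>2+c_3$, so $\theta p>\frac12$. Every higher type also has $\theta p>\frac12$, since $p\ge1$. By Lemma 1, nobody hacks.

**Equilibria under $\boldsymbol R$.** By (10), types in $\Theta_H$ put weight at most $\ell$ on $H^2$. The intermediate types have mass at most $\ell$, and types in $\Theta_L$ put no weight on $H^2$. The total weight on $U^2$ is therefore at most $\ell$, so $h_j\le2$ on $[2,2+\ell]$. By (11), $0<G_i^L\le c_3$.

Every type in $\Theta_L$ thus has $1<p\le1+c_3$, so $\theta p\le\frac12$ and he hacks. His marginal reward is lower than in any equilibrium under $\boldsymbol R'$. Since $S$ is strictly increasing in $p$, so is his fitness lower. □
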